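# Sparse Simultaneous Equations and Multi-Stage Estimation in High-Dimensional Settings without First-Stage Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage estimators for models with many endogenous regressors rely on sparse first-stage equations. In a simultaneous system, however, it is the structural equations that are sparse. The first stages come from a matrix inversion and can be completely dense. This paper shows that structural sparsity is enough. I consider $p$ equations with $d$ instruments and arbitrarily correlated errors. Each equation contains at most $k$ variables, each variable enters at most $k$ equations, and each equation satisfies a population restricted eigenvalue condition. Known exclusion restrictions may be used but are not required. A multi-stage estimator, computed from polynomially many convex programs, estimates every equation at the $l_2$-rate $\sqrt{k\log(p+d)/n}$ of sparse regression without endogeneity. It needs a sample of size $\log^2(p+d)$ times a fixed polynomial in $k$ and the conditioning constants. It also yields consistent variable selection and estimates the dense reduced form in spectral norm. On the same class, every limited-information estimator needs on the order of $\sqrt d$ observations in the worst case, so full information gives an exponential gain. Further lower bounds show that neither the limit on equations per variable nor the identification of the other equations can be dropped.

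## 1 Introduction

This paper concerns estimation and selection in linear simultaneous equations when the endogenous variables and the instruments both far outnumber the observations. Consider the system

$$y_i=By_i+\Gamma z_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $y_i\in\mathbb R^p$ is endogenous, $z_i\in\mathbb R^d$ is a vector of instruments, and $B$ has zero diagonal. With $A=I-B$, the first-stage (or reduced-form) equations are

$$y_i=\Pi z_i+\eta_i,\qquad \Pi=A^{-1}\Gamma,\qquad \eta_i=A^{-1}\epsilon_i.\tag{2}$$

**Assumption 1.1**: The pairs $(y_i,z_i)$ are i.i.d. with mean zero and finite second moments, $A$ is invertible, and $\mathbb E(z_i\epsilon_i^T)=0$.

Feedback loops, heteroskedasticity and common shocks are all allowed.

Zhu (2013, 2018) analyzes the estimator that applies the Lasso to each first stage and then to a structural equation. With $k_1$ non-zero coefficients per first stage and $k_2$ in the structural equation, the better $l_2$-bound in Zhu (2013) is proportional to $\sqrt{k_1k_2\log\max(d,p)/n}$. Exact or approximate first-stage sparsity also underlies Belloni, Chen, Chernozhukov and Hansen (2012), Lin, Feng and Li (2015), and Gold, Lederer and Tao (2020).

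One of Zhu's motivating examples, credited there to Manresa, is a network in which each firm's output depends on the outputs of other firms. This is a system of the form (1), and it exposes a difficulty. Economic reasoning makes $B$ and $\Gamma$ sparse, because a firm has few direct partners. It does not make $\Pi$ sparse, because shocks travel along chains of partners. One can have $k_1=d$, with every first-stage coefficient of order $d^{-1/2}$. Can such a system be estimated from a sample that is only polylogarithmic in $p+d$?

Existing results do not settle this.

- Regularized GMM methods (Gautier and Rose, 2011; Belloni, Chernozhukov, Hansen and Newey, 2017; Chernozhukov, Huang and Wang, 2021) control the moment conditions in the maximum norm. They need each relevant combination of regressors to have a detectable covariance with some single instrument. A diffuse first stage violates this.
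- Chen, Ren, Zhang and Zhang (2018) use ridge regression in the first stage. Their theory assumes $p\asymp d=o(n)$ and known instruments for each equation.
- Cai, Bazerque and Giannakis (2013) maximize a non-convex penalized likelihood for the whole system. I know of no finite-sample guarantee for it when $n\ll p$.
- Inverses of sparse matrices are approximately sparse (Demko, Moss and Smith, 1984), a property that Ata, Belloni and Candogan (2018) exploit for networks. On general graphs, the resulting number of terms is exponential in the condition number. Theorem 4.1 below shows that an exponential cost is unavoidable when an equation is estimated in isolation.

This paper gives an affirmative answer. Theorem 3.1 shows that repeating the first-stage Lasso, with the previous fitted values added to the instruments, estimates the reduced form well on average over the equations. The main result, Theorem 3.2, treats every equation at once. It attains the rate of sparse regression without endogeneity, with a sample size polynomial in $\log(p+d)$, the sparsity and the conditioning constants. No sparsity of $\Pi$, exact or approximate, is assumed.

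Theorem 4.1 then separates full-information from limited-information estimation. In fixed dimension, using the other equations can only improve the asymptotic variance for an identified equation. Here it can reduce the necessary sample size from $\sqrt d$ to a power of $\log d$. Theorem 4.2 shows that the two main assumptions added in Theorem 3.2 are needed by any estimator.

Building instruments from an estimated system is an old idea. It appears in the fix-point method of Wold (1965) and in Brundy and Jorgenson (1971), and the case $n<d$ was then called the problem of undersized samples (Swamy and Holmes, 1971). That literature takes the specification as known and the dimension as fixed. My proofs also use the iteration of Landweber (1951) and the Dantzig selector of Candès and Tao (2007). Shrinking a set of wrong equations geometrically is loosely analogous to decoding expander codes (Sipser and Spielman, 1996). The new ingredients are a screening step that limits the damage done by a poorly fitted variable, and a contraction argument that tracks the first-stage error in two norms.

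Section 2 fixes notation and records a basic inequality. Section 3 presents the estimators and upper bounds, and Section 4 the lower bounds. Section 5 concludes. The remaining proofs are in Section 6.

## 2 Background, notation and definitions

**Notation.** For a vector $v$, $|v|_r$ is its $l_r$-norm, $J(v)$ is its support, and $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The $j$th unit vector is $\mathbf e_j$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $|\cdot|_\infty$ is the largest absolute entry. The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{a>0:\mathbb E e^{X^2/a^2}\le2\}$. The letters $c,c',c_0,c_1$ denote positive universal constants, and $\precsim$ hides such a constant.

Put $q=p+d$, $w_i=(y_i,z_i)\in\mathbb R^q$ and $\Theta=[A,\,-\Gamma]$, with rows $\theta_j^T$. Equation $j$ reads $\theta_j^Tw_i=\epsilon_{ij}$, where $\theta_{jj}=1$. Its set of variables is $S_j=J(\theta_j)$, which is unknown. The researcher supplies a set $I_j\subseteq\{1,\dots,q\}\setminus\{j\}$ of candidate regressors containing $S_j\setminus\{j\}$. If no exclusion restriction is known, $I_j$ consists of all other variables.

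Let $z$ be a copy of $z_i$ independent of the sample. Let $\mathcal H=\{u^Tz:u\in\mathbb R^d\}$, with inner product $\langle g,g'\rangle=\mathbb E_z(gg')$ and norm $\|\cdot\|$. For $g\in\mathcal H^m$ define

$$\|g\|_{\rm hs}^2=\sum_l\|g_l\|^2,\qquad \|g\|_{\rm op}=\sup_{|v|_2=1}\|v^Tg\|.$$

Then $\max_l\|g_l\|\le\|g\|_{\rm op}\le\|g\|_{\rm hs}$. Multiplying $g$ by a matrix $Q$ increases either norm by a factor of at most $\|Q\|_2$.

The true fitted values are $w^*=(\Pi z,z)\in\mathcal H^q$, and they satisfy $\Theta w^*=0$. A *fit* is a vector $f\in\mathcal H^q$ whose last $d$ coordinates equal $z$. Its error is $\Delta=w^*-f$. I identify $\mathcal H^p$ with the vectors in $\mathcal H^q$ whose last $d$ coordinates vanish, so that

$$\Theta f=-A\Delta.\tag{3}$$

A fit is *bounded* if $\max_j\|\Delta_j\|\le2$.

**Definition 1** (RE): Equation $j$ satisfies the restricted eigenvalue condition with constant $\delta$ if

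$$\|v^Tw^*\|^2\ge\delta|v|_2^2\qquad\text{whenever }J(v)\subseteq I_j\text{ and }|v_{S_j^c}|_1\le|v_{S_j}|_1.$$

This is a population version of the condition of Bickel, Ritov and Tsybakov (2009).

**Definition 2**: Let $\hat{\mathbb E}$ denote the average over a batch of observations, with $f$ evaluated at their instruments. Put

$$\hat G=\hat{\mathbb E}(wf^T),\quad \hat H=\hat{\mathbb E}(ff^T),\quad G=\mathbb E_z(w^*f^T),\quad H=\mathbb E_z(ff^T).$$

The batch is *$t$-accurate* for $f$ if $|\hat G-G|_\infty\le t$ and $|\hat H-H|_\infty\le t$.

Given a set $D$ of barred regressors and a tolerance $\nu$, the Dantzig selector for equation $j$ with instruments $f$ is

$$\mathsf P_j(D,\nu):\quad\min_{a\in\mathbb R^q}|a|_1\quad\text{subject to}\quad a_j=1,\quad J(a)\subseteq\{j\}\cup(I_j\setminus D),\quad|\hat G^Ta|_\infty\le\nu.$$

**Proposition 2.1.** Suppose that $|S_j|\le k$, equation $j$ satisfies the RE condition, the batch is $t$-accurate, and $\theta_j$ is feasible for $\mathsf P_j(D,\nu)$. If $a$ is a solution and $v=a-\theta_j$, then $|v|_1\le2\sqrt k|v|_2$ and

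$$\delta|v|_2^2\le\|v^T\Delta\|^2+4\nu|v|_1+2t|v|_1^2.\tag{4}$$

**Proof.** We have $J(v)\subseteq I_j$, and $|a|_1\le|\theta_j|_1$ gives $|v_{S_j^c}|_1\le|v_{S_j}|_1$. This proves the first claim and makes Definition 1 applicable. Since $a$ and $\theta_j$ are both feasible, $v^TGv\le2\nu|v|_1+t|v|_1^2$. On the other hand,

$$2v^TGv=2\langle v^Tw^*,v^Tf\rangle=\|v^Tw^*\|^2+\|v^Tf\|^2-\|v^T\Delta\|^2\ge\delta|v|_2^2-\|v^T\Delta\|^2.\qquad\square$$

## 3 High-dimensional multi-stage estimation

Two assumptions are used throughout this section.

**Assumption 3.1**: For some $\sigma\ge1$ and $\sigma_\epsilon>0$, and for all $l$, $j$ and $g\in\mathcal H$,

$$\mathbb Ew_{il}^2\le1,\qquad\|w_{il}\|_{\psi_2}\le\sigma,\qquad\|\epsilon_{ij}\|_{\psi_2}\le\sigma_\epsilon,\qquad\|g\|_{\psi_2}\le\sigma\|g\|.$$

**Assumption 3.2**: Each equation contains at most $k$ variables, that is, $|S_j|\le k$.

The bound on the variances is a normalization, since a common rescaling of all variables leaves $\Theta$ unchanged.

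### 3.1 Estimation of the reduced form on average

Split the sample into $R$ batches of size $\lfloor n/R\rfloor$ and start from $f=(0,z)$. At each stage, take a new batch and compute

$$\hat b_j\in\arg\min_{b\in\mathbb R^q}\ \hat{\mathbb E}(y_j-b^Tf)^2+2t|b|_1^2,\qquad j=1,\dots,p.\tag{5}$$

Then replace all the $f_j$ by $\hat b_j^Tf$ simultaneously. The first stage is an ordinary Lasso of $y_j$ on $z$, with a reparametrized penalty. Later stages can also use the fitted values of the other endogenous variables.

**Theorem 3.1** (Average first-stage error): Suppose Assumptions 1.1, 3.1 and 3.2 hold, and let $\kappa_0=\|\Theta\|_2\|A^{-1}\|_2$. Let $t=c_0\sigma^2\sqrt{R\log(qR)/n}$ with $c_0$ large enough, and suppose $t\le1$. With probability at least $1-1/q$, the final fit satisfies

$$\frac1p\sum_{j=1}^p\|w_j^*-f_j\|^2\le e^{-R/\kappa_0^2}+18k^2\kappa_0^2t.$$

The proof is in Section 6.1. By (3), the map $f\mapsto f-sA^T\Theta f$ contracts the error for a suitable step size $s$. This map is unknown, but its rows have small $l_1$-norm on average, so the Lasso does almost as well.

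An average bound still allows a small fraction of the first stages to be entirely wrong. It therefore says nothing about a given equation.

### 3.2 Estimation consistency for every equation

To control all the equations, I add the following conditions.

**Assumption 3.3**: Each variable enters at most $k$ equations, that is, each $l$ belongs to at most $k$ of the sets $S_j$.

**Assumption 3.4**: For some $L,\kappa\ge1$, we have $\max_j|\theta_j|_1\le L$, $\|A^{-1}\|_2\le\kappa$ and $\|w^*\|_{\rm op}\le\kappa$.

**Assumption 3.5**: Every equation satisfies the RE condition with a constant $\delta\in(0,1]$.

**Remarks**

Assumption 3.4 restricts $A^{-1}$ only in spectral norm. It does not require the absolute row sums of $B$ to be below one. The rows of $\Pi$ may have $l_1$-norm $\sqrt d$ while $\kappa\asymp\log d$.

Assumption 3.5 is what one would impose to analyze the Dantzig selector if $\Pi$ were known. When $I_j=S_j\setminus\{j\}$, it is a quantitative form of the classical rank condition. It does not require an endogenous variable to have an instrument of its own. Theorem 4.1 exhibits systems that satisfy it with no known exclusion restriction and a completely diffuse first stage.

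The estimator uses the following tuning parameters, where $K=k/\delta$:

$$s=\frac1{4kL^2},\quad\gamma=\frac s{4\kappa^2},\quad\rho=\frac{\gamma}{2^{16}Kk},\quad t=\frac{\rho}{2^{19}k^2K^2L^2\kappa^3},$$

$$\tau=64KLt,\quad\lambda=16\rho,\quad R=\left\lceil\gamma^{-1}\log(p/\rho^2)\right\rceil.\tag{6}$$

Form $R$ batches of size $\lfloor n/(2R)\rfloor$ and reserve the remaining observations. Start from $f=(0,z)$. Each of the $R$ stages applies Steps 1–3 to a new batch.

**Step 1 (screened structural estimates).** Declare every equation active, give every variable a load of zero, and set $D=\emptyset$. Repeat the following round.

- (a) Solve $\mathsf P_j(D,Lt)$ for each active $j$. If it is feasible, let $a^j$ be a solution and put $T_j=\{l:|a^j_l|>\tau\}$. Equation $j$ *passes* if its program is feasible and
$$|a^j|_1\le L,\qquad|T_j|\le k,\qquad|a^j_{T_j^c}|_1\le k\tau.$$
- (b) If some active equation does not pass, retire one such equation. Otherwise, if some variable belongs to $T_j$ for at least $4k$ active equations, retire $4k$ of these. Otherwise, stop.
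- (c) For each equation $j$ just retired whose program was feasible, add
$$\chi^j_l=\min\{1,\ |a^j_l|/\operatorname{tail}(a^j)\}$$
to the load of every $l\ne j$. Here $\operatorname{tail}(a)$ is the $l_1$-norm of $a$ after its $k$ largest entries in absolute value are deleted, with $0/0=0$ and $x/0=\infty$ for $x>0$. Reset $D$ to the set of variables with load at least $8k^2$.

On stopping, put $\bar\theta_j=a^j_{T_j}$ for active $j$ and $\bar\theta_j=0$ for retired $j$.

**Step 2 (a move toward the estimated equilibrium).** For $j\le p$, put

$$b_j^0=\mathbf e_j-s\sum_{m=1}^p\bar\theta_{mj}\bar\theta_m.$$

**Step 3 (Lasso correction).** For $j\le p$, compute

$$\hat b_j\in\arg\min_{|b-b_j^0|_1\le2}\ \hat{\mathbb E}(y_j-b^Tf)^2+\lambda|b-b^0_j|_1,\tag{7}$$

and replace all the $f_j$ by $\hat b_j^Tf$ simultaneously.

After the last stage, let $\hat\theta_j$ solve $\mathsf P_j(\emptyset,\nu_n)$ on the reserved observations, using the final fit and $\nu_n=c_1\sigma\sigma_\epsilon\sqrt{(\log q)/n}$. In total the procedure solves $O(Rp^2)$ linear programs and $Rp$ convex quadratic programs, each in $O(q)$ variables.

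**Theorem 3.2** (Upper bound on the $l_2$-error of every equation): There are universal constants $c_0,c_1$ for which the following holds. Suppose Assumptions 1.1 and 3.1–3.5 hold and

$$n\ge c_0\,\sigma^4k^{15}L^{10}\kappa^{12}\delta^{-6}\log^2(qkL\kappa/\delta).\tag{8}$$

Then, with probability at least $1-1/q$,

$$\max_{j\le p}|\hat\theta_j-\theta_j|_2\le r_n:=\frac{16c_1\sigma\sigma_\epsilon}{\delta}\sqrt{\frac{k\log q}n}.$$

The proof is in Section 6.2.

The bound $r_n$ does not involve $\kappa$, $L$, or any measure of first-stage complexity. It has the form that the bounds of Zhu (2013) take when there is no endogeneity. The class contains ordinary sparse regression as the case $p=1$. There the minimax rate is $\sigma_\epsilon\sqrt{k\log(d/k)/n}$ (Raskutti, Wainwright and Yu, 2011). So, for fixed $\sigma$ and $\delta$ and $2\le k\le\sqrt d$, the rate cannot be improved.

Any valid bounds on $k,L,\kappa$ and $1/\delta$ may be used in (6), provided (8) holds for them. The final step does not use these bounds, and its error satisfies the conclusion with the true $k$ and $\delta$.

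The proof splits the first-stage error as $\Delta=N+F$. The part $N$ is sampling noise. It affects all $p$ variables but is small in operator norm. The part $F$ contains the gross errors and is measured by $\Psi=\|F\|_{\rm hs}^2$.

A single poorly fitted variable could act as a spurious regressor in many equations. Step 1 prevents this, so that only $O(Kk^2\Psi)$ equations are wrong or missing. Step 3 then repairs their effect on Step 2 at a small cost per equation. Since neither bound involves $p$, each stage multiplies $\Psi$ by at most $1-\gamma$, with no additive remainder.

### 3.3 Variable-selection consistency

Let $\tilde\theta_j$ be obtained from $\hat\theta_j$ by setting to zero every entry $l\neq j$ with $|\hat\theta_{jl}|\le r_n$. Write $\tilde\Theta=[\tilde A,\,-\tilde\Gamma]$ for the resulting matrix.

**Corollary 3.3** (Selection consistency and the reduced form): On the event in Theorem 3.2:

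(a) $J(\tilde\theta_j)\subseteq S_j$ for every $j$.

(b) If every non-zero entry of $B$ and $\Gamma$ exceeds $2r_n$ in absolute value, then $\tilde\Theta$ has the same signed support as $\Theta$.

(c) If $4k\kappa r_n\le1$, then $\tilde\Pi=\tilde A^{-1}\tilde\Gamma$ exists and

$$\|(\tilde\Pi-\Pi)\Sigma_z^{1/2}\|_2\le4k\kappa^2r_n,\qquad\Sigma_z=\mathbb E(z_iz_i^T).$$

The proof is in Section 6.3. No mutual incoherence condition is needed. Part (c) says that the dense $p\times d$ matrix of equilibrium multipliers can be estimated in spectral norm when $n$ is far smaller than both of its dimensions.

## 4 Lower bounds

Following the classical usage, I call an estimator of an equation a *limited-information* estimator if it uses only the instruments and the endogenous variables of that equation. This covers 2SLS, LIML and GMM applied to the correctly specified equation, with any regularization or first-stage learning method.

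**Theorem 4.1** (Limited information): Let $b\ge4$ and $h\ge1$ be integers, and put $d=b^h$. There is a family of Gaussian systems with $d$ instruments and $p\le d$ equations that has the following properties.

(a) Assumptions 1.1 and 3.1–3.5 hold, with every $I_j$ equal to the set of all other variables and
$$k=b+1,\quad L=1+\sqrt b,\quad\kappa=h+1,\quad\delta=1/(288b),\quad\sigma=2.$$

(b) The first equation is $y_{i1}=\beta y_{i2}+\epsilon_{i1}$, with $|\beta|=1/(2\sqrt b)$.

(c) If $n\le\sqrt d/10$, every estimator based on $(y_{i1},y_{i2},z_i)_{i\le n}$ gets the sign of $\beta$ wrong with probability at least $1/4$ for some member of the family.

The proof is in Section 6.4. The threshold $\sqrt d$ for an unrestricted first stage is due to Mikusheva and Sun (2022). The point here is that it persists inside the class covered by Theorem 3.2.

Limited information thus needs more than $(k-1)^{(\kappa-1)/2}/10$ observations, even when the correct regressor is revealed. Theorem 3.2 needs only a fixed polynomial in $k$ and $\kappa$, without being given any exclusion restriction. For $b=4$, the comparison is between $\sqrt d$ and a power of $\log d$.

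The next result applies to all estimators.

**Theorem 4.2** (Assumptions 3.3 and 3.5 cannot be dropped): Let $m=2^h$ with $h\ge1$. In each case below there is a family of Gaussian systems satisfying Assumptions 1.1, 3.1, 3.2 and 3.4 with $k=L=3$, $\kappa=5(h+1)$ and $\sigma=2$. The first equation is $y_{i1}=\beta(y_{i2}-y_{i3})+\epsilon_{i1}$, with $\beta=\pm1$.

(a) Here $q\le255m^2$, every equation satisfies the RE condition with $\delta=1/27$, and each variable enters at most $m$ equations.

(b) Here $q\le500m^3$, the first equation satisfies the RE condition with $\delta=1/27$, and each variable enters at most three equations.

In both cases, if $n\le2m$, every estimator based on the complete sample gets the sign of $\beta$ wrong with probability at least $1/4$ for some member of the family.

The proof is in Section 6.5. By (a), variables that enter many other equations can force a sample size of order $\sqrt q$. By (b), it is not enough for the equation of interest to be identified. Both families have $\kappa_0\precsim\log q$, so Theorem 3.1 applies to them. Accuracy on average and accuracy in every equation are therefore different problems.

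## 5 Conclusion and extensions

For a sparse and identified simultaneous system, first-stage sparsity is unnecessary. The equations supply one another's instruments, and all of them can be estimated at the rate of sparse regression without endogeneity. No limited-information method achieves this with a comparable sample size. Several questions remain open.

***The sample size.*** Condition (8) establishes polynomial dependence, but its exponents and constants are large and I do not claim they are sharp. The tuning in (6) is chosen for the proof, and I have not studied finite-sample performance. The second logarithm comes from using a new batch at each stage and may be removable.

***Approximate sparsity.*** The influential variables in Theorem 4.2(a) have absolute column sums $\sqrt m$. The theorem therefore leaves open whether bounded column sums can replace Assumption 3.3.

***Dependent data and inference.*** The proofs use independence between batches, so serially dependent panels need a further argument. Corollary 3.3(c) provides consistent estimates of the best linear instruments, which is a natural starting point for confidence intervals.

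## 6 Appendix: Proofs

Lemmas 6.3–6.5 are standard tools and are collected in Section 6.6.

Since $w_l^*$ is a linear projection of a variable with variance at most one, $\|w^*_l\|\le1$. Hence a bounded fit has $\max_l\|f_l\|\le3$. The initial fit is bounded and has $\|\Delta\|_{\rm hs}^2\le p$.

Up to a term that does not depend on $b$,

$$\hat{\mathbb E}(y_j-b^Tf)^2=\|w_j^*-b^Tf\|^2+\operatorname{err}_j(b),$$

where $\operatorname{err}_j(b)=b^T(\hat H-H)b-2\mathbf e_j^T(\hat G-G)b$. For a $t$-accurate batch,

$$|\operatorname{err}_j(b)-\operatorname{err}_j(b')|\le t\,(2+|b|_1+|b'|_1)\,|b-b'|_1.\tag{9}$$

### 6.1 Theorem 3.1

Consider a stage whose batch is $t$-accurate, and let $\Delta'$ be the error after that stage. By (9) with $b'=0$, we have $|\operatorname{err}_j(b)|\le t(1+2|b|_1^2)$. Optimality in (5) then gives

$$\|\Delta_j'\|^2\le\|w_j^*-b^Tf\|^2+4t|b|_1^2+2t\qquad\text{for all }b.\tag{10}$$

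Taking $b=0$ shows that the new fit is bounded.

For this proof only, let $s=\|\Theta\|_2^{-2}$, and put $b_j^\circ=\mathbf e_j-s\sum_m\theta_{mj}\theta_m$. By (3), the vector with coordinates $w_j^*-b_j^{\circ T}f$ is $(I-sA^TA)\Delta$. Moreover $\|I-sA^TA\|_2\le1-\kappa_0^{-2}$.

Let $n_j$ be the number of non-zero entries in column $j$ of $A$, so that $\sum_jn_j\le pk$. That column has $l_1$-norm at most $\sqrt{n_j}\|\Theta\|_2$, and $|\theta_m|_1\le\sqrt k\|\Theta\|_2$. Hence $|b_j^\circ|_1\le1+\sqrt{kn_j}$ and $\sum_j|b_j^\circ|_1^2\le4pk^2$. Summing (10) with $b=b_j^\circ$ gives

$$\|\Delta'\|_{\rm hs}^2\le(1-\kappa_0^{-2})\|\Delta\|_{\rm hs}^2+18pk^2t.$$

If all batches are accurate, iterating this proves the bound.

As long as the earlier batches are accurate, the current fit is bounded. It is also independent of the current batch. By Lemma 6.3, the probability that some batch is the first inaccurate one is at most $4Rq^2\exp(-c\lfloor n/R\rfloor t^2/\sigma^4)$. This is at most $1/q$ for large $c_0$. $\square$

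### 6.2 Theorem 3.2

The choices in (6) imply

$$t\le\rho\le2^{-20}/K,\qquad\tau<1,\qquad\gamma\le1/16.\tag{11}$$

The next two lemmas are deterministic. They concern one stage under the following hypothesis.

**(H)** The fit $f$ is bounded, the batch is $t$-accurate, and $\Delta=N+F$ with $N,F\in\mathcal H^p$ and $\|N\|_{\rm op}\le\rho$. Write $\Psi=\|F\|_{\rm hs}^2$.

The decomposition is used only in the analysis.

**Lemma 6.1** (Screening): Under (H), there is a set $M$ of equations with $|M|\le2^{11}Kk^2\Psi$ and the following property. The matrix $E$ with rows $(\bar\theta_j-\theta_j)^T$ for $j\notin M$, and zero rows for $j\in M$, satisfies

$$\|E\|_2\le\frac{\rho}{8\sqrt kL\kappa^3}.\tag{12}$$

**Proof.** Put $u_l=\|F_l\|^2$. Then $\sum_lu_l=\Psi$ and $u_l\le(2+\rho)^2\le9$. The set $U=\{l:u_l>1/(32K)\}$ has at most $32K\Psi$ elements.

*Loads.* Let $m$ be the total number of retired equations, and let $D_*$ be the final value of the increasing set $D$. A retired equation adds at most $k+1\le2k$ to the total load. Hence

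$$|D_*|\le\frac{2km}{8k^2}=\frac m{4k}.$$

A variable in $D$ is not a regressor in any later program, so its load stops growing. One round adds at most $4k$ to a load. Therefore no load exceeds $8k^2+4k\le12k^2$.

Call equation $j$ *exposed* if $S_j$ meets $D_*\cup U$. By Assumption 3.3, at most $m/4+k|U|$ equations are exposed.

*An unexposed equation.* Let $j$ be unexposed. Since $G^T\theta_j=0$, we have $|\hat G^T\theta_j|_\infty\le Lt$. Thus $\theta_j$ is feasible in every round in which $j$ is active, and $|a^j|_1\le L$.

Fix such a round and put $v=a^j-\theta_j$. By (H) and the Cauchy–Schwarz inequality,

$$\|v^T\Delta\|^2\le2\rho^2|v|_1^2+2|v|_1\sum_lu_l|v_l|.$$

Insert this in (4) and use $\delta|v|_2^2\ge|v|_1^2/(4K)$. This gives

$$|v|_1\le16KLt+8K(\rho^2+t)|v|_1+8K\sum_lu_l|v_l|.$$

By (11), the second term is at most $|v|_1/4$. The indices $l\notin U$ contribute at most $|v|_1/4$ to the third term. For $l\in U$ we have $l\notin S_j$, so $v_l=a^j_l$. Hence $|v|_1\le\tau/2+16K\sum_{l\in U}u_l|a_l^j|$, and consequently

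$$|v|_1\le\tau\qquad\text{or}\qquad|v|_1\le32K\sum_{l\in U}u_l|a^j_l|.\tag{13}$$

*Counting the retired equations.* Consider an unexposed equation $j$ in the round in which it is retired.

Suppose first that $|v|_1\le\tau$. Then $T_j\subseteq S_j$. Also $j\in T_j$, because $\tau<1$. So $|a^j_{T_j^c}|_1\le(k-1)\tau+\tau$, and the equation passes. It must therefore have been retired in a group of $4k$ equations sharing a variable $l\in T_j\subseteq S_j$. By Assumption 3.3, each such group contains at most $k$ equations of this kind. Their total number is at most $m/4$.

Suppose next that $|v|_1>\tau$. Since $|S_j|\le k$,

$$\operatorname{tail}(a^j)\le|a^j_{S_j^c}|_1\le|v|_1.$$

Thus $|a_l^j|/|v|_1\le\chi^j_l$ for every $l\notin S_j$, and (13) yields $1\le32K\sum_{l\in U}u_l\chi_l^j$. Sum this over the equations of the second kind and use the bound on the loads. Their number is at most $32K\cdot12k^2\Psi$.

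Adding the exposed equations to these two counts gives

$$m\le\left(\frac m4+32Kk\Psi\right)+\frac m4+384Kk^2\Psi,$$

so $m\le832Kk^2\Psi$.

*The set $M$.* Let $M$ consist of the retired equations, the exposed equations, and the active equations whose final set $T_j$ meets $U$. On stopping, each variable lies in fewer than $4k$ of the active sets $T_j$. Hence

$$|M|\le\tfrac54m+5k|U|\le1200Kk^2\Psi.$$

For $j\notin M$, we have $|a^j_U|_1\le|a^j_{T_j^c}|_1\le k\tau$ in the final round. By (13) and $u_l\le9$, it follows that $|v|_1\le288Kk\tau$. Therefore $|\bar\theta_j-\theta_j|_1\le289Kk\tau$.

Each column of $E$ has at most $5k$ non-zero entries. Lemma 6.4 now gives

$$\|E\|_2\le289\sqrt{5k}\,Kk\tau\le2^{16}k^{3/2}K^2Lt=\frac{\rho}{8\sqrt kL\kappa^3}.\qquad\square$$

**Lemma 6.2** (Contraction): Under (H), the new fit is bounded, and its error can be written as $\Delta'=N'+F'$ with

$$\|N'\|_{\rm op}\le\rho,\qquad\|F'\|_{\rm hs}^2\le(1-\gamma)\Psi.$$

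**Proof.** *An ideal update.* Take $M$ and $E$ from Lemma 6.1 and put $\Theta^\circ=\Theta+E$. Its rows are $\theta^\circ_j=\bar\theta_j$ for $j\notin M$ and $\theta_j^\circ=\theta_j$ for $j\in M$. Let $A^\circ$ consist of its first $p$ columns.

Lemma 6.4 gives $\|\Theta\|_2\le\sqrt kL$. By (12) and Assumption 3.4, the singular values of $A^\circ$ lie in $[1/(2\kappa),\,2\sqrt kL]$. Hence $Q=I-sA^{\circ T}A^\circ$ satisfies $\|Q\|_2\le1-\gamma$.

Put $b_j^\circ=\mathbf e_j-s\sum_m\theta^\circ_{mj}\theta^\circ_m$. Since $\Theta^\circ f=Ew^*-A^\circ\Delta$,

$$\left(w_j^*-b_j^{\circ T}f\right)_{j\le p}=\Delta+sA^{\circ T}\Theta^\circ f=N'+QF,\qquad N':=QN+sA^{\circ T}Ew^*.$$

By (12) and Assumption 3.4,

$$\|N'\|_{\rm op}\le(1-\gamma)\rho+s\cdot2\sqrt kL\cdot\frac{\rho}{8\sqrt kL\kappa^3}\cdot\kappa=\rho.$$

*Feasibility.* Each $\bar\theta_m$ has $l_1$-norm at most $L$, and each variable occurs in fewer than $4k$ of them. Therefore

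$$|b_j^0|_1\le1+4skL^2=2,\qquad|b_j^\circ-b_j^0|_1\le5skL^2\le2.$$

So both $0$ and $b_j^\circ$ are feasible in (7), and every feasible vector has $l_1$-norm at most $4$. Only the equations in $M$ contribute to $b_j^\circ-b_j^0$, which gives

$$\sum_j|b_j^\circ-b_j^0|_1\le s\sum_{m\in M}\left(|\bar\theta_m|_1^2+|\theta_m|_1^2\right)\le\frac{|M|}{2k}.\tag{14}$$

*Comparison.* By (9) and optimality in (7), every feasible $b$ satisfies

$$\|\Delta_j'\|^2\le\|w_j^*-b^Tf\|^2+10t|\hat b_j-b|_1+\lambda\left(|b-b_j^0|_1-|\hat b_j-b_j^0|_1\right).\tag{15}$$

With $b=0$, the right side is at most $1+40t+2\lambda\le4$. So the new fit is bounded.

Define $F'=\Delta'-N'$. Then $(QF)_j-F_j'=(\hat b_j-b_j^\circ)^Tf$, and hence

$$2\langle N_j',(QF)_j-F_j'\rangle\le6\rho|\hat b_j-b_j^\circ|_1.$$

Take $b=b_j^\circ$ in (15), expand both squares, and cancel $\|N_j'\|^2$. Since $6\rho+10t\le\lambda$,

$$\begin{aligned}\|F_j'\|^2&\le\|(QF)_j\|^2+\lambda\left(|\hat b_j-b_j^\circ|_1+|b_j^\circ-b_j^0|_1-|\hat b_j-b_j^0|_1\right)\\&\le\|(QF)_j\|^2+2\lambda|b_j^\circ-b_j^0|_1.\end{aligned}$$

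Sum over $j$, and apply (14), Lemma 6.1 and (6):

$$\|F'\|_{\rm hs}^2\le(1-\gamma)^2\Psi+2^{15}\rho Kk\Psi=\left[(1-\gamma)^2+\frac\gamma2\right]\Psi\le(1-\gamma)\Psi.\qquad\square$$

**Proof of Theorem 3.2.** Initially take $N=0$ and $F=\Delta$, so that $\Psi\le p$. If all $R$ batches are $t$-accurate, Lemma 6.2 applies at every stage. The final fit is then bounded and has $\Psi\le p(1-\gamma)^R\le\rho^2$. Thus $\|\Delta\|_{\rm op}\le2\rho$.

Suppose also that the reserved batch is $t$-accurate and satisfies $\max_{j,l}|\hat{\mathbb E}(\epsilon_jf_l)|\le\nu_n$. Then every $\theta_j$ is feasible for $\mathsf P_j(\emptyset,\nu_n)$. For $v=\hat\theta_j-\theta_j$, Proposition 2.1 gives

$$\delta|v|_2^2\le(4\rho^2+8kt)|v|_2^2+8\sqrt k\,\nu_n|v|_2.$$

By (11), $4\rho^2+8kt\le\delta/2$. Hence $|v|_2\le16\sqrt k\nu_n/\delta=r_n$.

Each fit is independent of the next batch, and is bounded if the earlier batches were accurate. By Lemma 6.3, the events used above fail with probability at most

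$$4(R+1)q^2\exp\left(-c\lfloor n/(2R)\rfloor t^2/\sigma^4\right)+\frac1{2q}.$$

Put $\ell=\log(qkL\kappa/\delta)$. From (6),

$$t=2^{-39}\delta^3k^{-7}L^{-4}\kappa^{-5},\qquad R\precsim kL^2\kappa^2\ell,\qquad\log(qR)\precsim\ell.$$

So (8) makes the first term at most $1/(2q)$ when $c_0$ is large enough. $\square$

### 6.3 Corollary 3.3

Every entry of $\hat\theta_j-\theta_j$ is at most $r_n$ in absolute value, which gives (a) and (b).

The matrix $\tilde\Theta-\Theta$ vanishes off the support of $\Theta$, and its entries are at most $2r_n$ in absolute value. By Lemma 6.4, its spectral norm is at most $2kr_n$. Under the condition in (c), it follows that $\|\tilde A^{-1}\|_2\le2\kappa$. Finally,

$$\tilde A(\Pi-\tilde\Pi)z=\tilde\Theta w^*=(\tilde\Theta-\Theta)w^*.$$

Taking operator norms proves (c). $\square$

### 6.4 Theorem 4.1

*Construction.* Let $z\sim N(0,I_d)$ and $\varsigma\in\{\pm1\}^d$. Place the instruments at the leaves of a complete $b$-ary tree of height $h$. Define $\phi_l=\varsigma_lz_l$ at a leaf. At an internal node, define $\phi_j$ as $b^{-1/2}$ times the sum of $\phi_l$ over its children.

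Each internal node is an endogenous variable with reduced form $\phi_j$, and its structural equation has the coefficients just described. The root is $y_2$. Its reduced form is $\phi_2=u^Tz$, where $u=\varsigma/\sqrt d$. Add one more variable $y_1$, with $\phi_1=\beta\phi_2$.

Take the reduced-form errors Gaussian and independent of $z$. Give $(\eta_1,\eta_2)$ the covariance $4I-\alpha\alpha^T$, where $\alpha=(\beta,1)^T$. Let the other errors be independent standard normal, and set $\epsilon=A\eta$. Dividing all variables by $2$ gives Assumption 3.1. The calculations below are made before this rescaling.

*Assumptions 3.2–3.4.* The values of $k$ and $L$ are immediate. The rows of $B$ have disjoint supports and norm at most one, and $B^{h+1}=0$. Hence $\|A^{-1}\|_2\le h+1$. The $\phi_l$ on each level are orthonormal, so $\|w^*\|_{\rm op}^2\le h+2\le\kappa^2$.

*Assumption 3.5.* Changing the signs of variables does not affect the RE condition, so I work with $\phi$ in place of $w^*$. Two tree nodes have inner product $b^{-r/2}$ if one is $r$ generations below the other, and zero if neither descends from the other.

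Fix an internal node $j$ and signs $a_l$ on its children. Put $x=b^{-1/2}\sum_la_l$, so that $|x|\le\sqrt b$, and let

$$g=\sum_{l\text{ child of }j}a_l\phi_l-\frac x{b-1}\sum_{l\text{ sibling of }j}\phi_l.$$

Then $\|g\|^2\le2b$, and $\langle g,\phi_l\rangle=a_l$ for each child $l$. For the remaining variables other than $j$, the quantity $|\langle g,\phi_l\rangle|$ is:

- at most $b^{-1/2}\le1/2$ below the children;
- at most $\sqrt b/(b-1)\le2/3$ at the siblings and below them;
- zero at the ancestors of $j$ and at all other tree nodes;
- zero at $y_1$, unless $j$ is the root, in which case it is $|\beta x|\le1/2$.

For the first equation, $g=\pm\phi_2$ has the corresponding properties.

Now take $v$ as in Definition 1, and match the signs in $g$ to those of $v_{S_j}$. Then

$$\sqrt{2b}\,\|v^T\phi\|\ge\langle g,v^T\phi\rangle\ge|v_{S_j}|_1-\tfrac23|v_{S_j^c}|_1\ge|v|_1/6.$$

The RE constant is therefore at least $1/(72b)$, or $1/(288b)$ after rescaling.

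*The lower bound.* The vector $(y_1,y_2)/2$ is standard normal, and its cross-covariance with $z$ is $V=\alpha u^T/2$. For either sign of $\beta$, draw $\varsigma$ uniformly. For two independent draws, put $Y=u^Tu'$. Since $|\alpha|_2^2\le2$,

$$\det(I-V^TV')^{-1}=(1-|\alpha|_2^2Y/4)^{-1}\le e^{|Y|}.$$

The variable $Y$ is an average of $d$ independent signs. Hence, for $n\le\sqrt d/10$,

$$\mathbb Ee^{n|Y|}-1\le n\,\mathbb E\left(|Y|e^{n|Y|}\right)\le\frac n{\sqrt d}\left(2e^{2n^2/d}\right)^{1/2}<\frac14.$$

Lemma 6.5 completes the proof. $\square$

### 6.5 Theorem 4.2

*Construction for (a).* The instruments are independent standard normal variables

$$\zeta_{a,l}\quad(a\le m,\ l\le250m),\qquad z'_{r,a}\quad(r,a\le m).$$

The hidden parameter consists of labels $l_1,\dots,l_m\le250m$ and permutations $\pi_1,\dots,\pi_m$ of $\{1,\dots,m\}$. Call $\zeta_{a,l_a}$ *hub $a$*. Introduce $m^2$ endogenous variables

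$$x_{r,a}=z'_{r,a}+m^{-1/2}\cdot(\text{hub }\pi_r(a))+\text{error}.$$

In vector form, $x=z'+W\zeta+\text{error}$. The matrix $W$ has $m$ non-zero columns, and they are orthonormal.

Build one complete binary tree over the coordinates of $x$ and another over those of $z'$. Each internal node is an endogenous variable equal to $2^{-1/2}$ times the sum of its children, with no error. The roots are $y_2=\omega^Tx$ and $y_3=\omega^Tz'$, where every entry of $\omega\in\mathbb R^{m^2}$ is $1/m$. The vector $W^T\omega$ equals $m^{-1/2}$ at each hub, so it has norm one.

Let $V$ be one half of the matrix obtained by appending the row $\beta\omega^TW$ to $W$. Then $\|V\|_2^2\le1/2$. Specify $y_1$ and the errors by

$$\tfrac12(x-z',\,y_1)=V\zeta+\xi,\qquad\xi\sim N(0,I-VV^T),$$

with $\xi$ independent of the instruments. The first equation then holds with an error independent of the instruments. All variances are at most $5$, so dividing by $3$ gives Assumption 3.1. Again I calculate before rescaling.

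*The assumptions.* The degree bounds, the value of $L$ and the count of variables follow from the construction.

Order the endogenous variables in layers: first $x$, then the $2h$ levels of the two trees, then $y_1$. The matrix $B$ maps each layer to the next with norm at most one, except for the last map, which has norm $\sqrt2$. Hence $\|A^{-1}\|_2\le\sqrt2(2h+2)$. Summing over the instruments and the layers gives $\|w^*\|_{\rm op}^2\le6h+4$.

For the equations of $x$, let $I_j$ contain all the instruments. These are orthonormal, so the RE constant is one. For every other equation, let $I_j$ contain its two true regressors. In the trees, their $z'$-components are orthonormal, so the constant is again at least one. For the first equation, the Gram matrix is $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, whose smallest eigenvalue exceeds $1/3$. After rescaling, $\delta=1/27$ is valid for every equation.

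*Construction for (b).* Below each $\zeta_{a,l}$, add a complete binary tree of depth $h$ in which each child equals $2^{-1/2}$ times its parent. Its $m$ leaves all equal $m^{-1/2}\zeta_{a,l}$. In the equation for $x_{r,a}$, replace the hub term by the $r$th leaf below that hub, with coefficient one. Add all these leaves to the candidate sets for $x$.

Each leaf is used at most once, so every variable now enters at most three equations. There are $h$ additional layers, with maps of norm at most one. Thus $\|A^{-1}\|_2\le\sqrt2(3h+2)$ and $\|w^*\|_{\rm op}^2\le7h+4$. The first equation is unchanged. The new variables are known functions of $\zeta$, so the statistical experiment is the same as in (a).

*The lower bound.* The data are a known function of $(x-z',y_1,\zeta)$ and of $z'$. The latter is independent of the former and has a fixed law. So Lemma 6.5 applies with the matrix $V$ above.

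Fix $\beta$, and draw all labels and permutations independently and uniformly. For two independent draws, put

$$\mathcal I=\{a:l_a=l_a'\},\qquad O_{aa'}=\#\{r:\pi_r'(\pi_r^{-1}(a))=a'\}.$$

The non-zero rows of $V^TV'$ are indexed by the hubs of the first draw, and its non-zero columns by the hubs of the second. Hence $\det(I-V^TV')=\det(I-X)$, where

$$X_{aa'}=\frac{1+O_{aa'}}{4m},\qquad a,a'\in\mathcal I.$$

The matrix $X$ is non-negative, with column sums at most $1/2$. Therefore $(X^r)_{aa}\le2^{1-r}\max_{a'}X_{aa'}$, and

$$-\log\det(I-X)=\sum_{r\ge1}\frac{\operatorname{tr}X^r}r\le\frac1{2m}\sum_{a\in\mathcal I}\left(1+\max_{a'\in\mathcal I}O_{aa'}\right).$$

Write $\iota=|\mathcal I|$. For $n\le2m$, this implies

$$\det(I-X)^{-n}\le e^{\iota}\sum_{g:\mathcal I\to\mathcal I}\exp\left(\sum_{a\in\mathcal I}O_{a,g(a)}\right).\tag{16}$$

For a uniform permutation $\pi$ and a fixed map $g$, expanding the product gives

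$$\mathbb E\prod_{a\in\mathcal I}\left[1+(e-1)1\{\pi(a)=g(a)\}\right]\le\sum_{r=0}^{\iota}\binom\iota r\frac{(m-r)!}{m!}(e-1)^r\le e^{(e-1)\iota/m}.$$

The $m$ permutations $\pi_r'\pi_r^{-1}$ are uniform and independent, and are independent of $\mathcal I$. So the conditional expectation of (16) given $\mathcal I$ is at most $(e^e\iota)^\iota$.

Finally, $\mathbb P(|\mathcal I|=\iota)\le250^{-\iota}/\iota!$ and $\iota^\iota/\iota!\le e^\iota$. Therefore

$$\mathbb E\det(I-V^TV')^{-n}\le\sum_{\iota\ge0}\left(\frac{e^{e+1}}{250}\right)^\iota<\frac54.$$

Lemma 6.5 completes the proof. $\square$

### 6.6 Lemmas 6.3–6.5

**Lemma 6.3**: Suppose Assumptions 1.1 and 3.1 hold. Fix a bounded fit $f$ and draw a batch of size $n_0$. For $t\le1$, the batch is $t$-accurate with probability at least $1-4q^2\exp(-cn_0t^2/\sigma^4)$. If $n_0\ge\log q$, then with probability at least $1-1/(2q)$,

$$\max_{j,l}|\hat{\mathbb E}(\epsilon_jf_l)|\le c'\sigma\sigma_\epsilon\sqrt{(\log q)/n_0}.$$

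**Proof.** By Assumption 1.1, $\hat G$ and $\hat H$ are unbiased for $G$ and $H$, and $\epsilon_jf_l$ has mean zero. Also $\|f_l\|_{\psi_2}\le3\sigma$. If $\|X\|_{\psi_2}\|Y\|_{\psi_2}\le a$, Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3) gives

$$\mathbb P\left(|\hat{\mathbb E}(XY)-\mathbb E(XY)|>x\right)\le2\exp\left(-cn_0\min\{x^2/a^2,\ x/a\}\right).$$

Both claims follow from a union bound. $\square$

**Lemma 6.4**: If each row of $X$ has $l_2$-norm at most $a$ and each column has at most $m$ non-zero entries, then $\|X\|_2\le a\sqrt m$.

**Proof.** With $X_j$ denoting row $j$, the Cauchy–Schwarz inequality gives
$$|Xv|_2^2\le a^2\sum_j\sum_{l\in J(X_j)}v_l^2\le a^2m|v|_2^2.\qquad\square$$

**Lemma 6.5**: Let $P_V$ be the law of $n$ independent centered Gaussian vectors with covariance $\Sigma_V=\left(\begin{smallmatrix}I&V\\V^T&I\end{smallmatrix}\right)$, where $\|V\|_2<1$. Consider two finitely supported priors on $V$. Suppose that, under each prior, two independent draws satisfy

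$$\mathbb E\det(I-V^TV')^{-n}\le5/4.$$

Then every test between the two supports errs with probability at least $1/4$ at some $V$.

**Proof.** This is the usual second-moment calculation (see, e.g., Cai and Zhou, 2012). Since $\Sigma_V$ and $\Sigma_{V'}$ have eigenvalues below $2$, the matrix $\Sigma_V^{-1}+\Sigma_{V'}^{-1}-I$ is positive definite. Gaussian integration gives

$$\int\frac{dP_V}{dP_0}\frac{dP_{V'}}{dP_0}\,dP_0=\det\left(I-(\Sigma_V-I)(\Sigma_{V'}-I)\right)^{-n/2}=\det(I-V^TV')^{-n}.$$

Each mixture therefore has $\chi^2$-divergence at most $1/4$ from $P_0$, and hence total variation distance at most $1/4$ from it. The two mixtures are within $1/2$ of each other. So the two average error probabilities of any test sum to at least $1/2$. $\square$

## References

Ata, B., A. Belloni and O. Candogan (2018). Latent agents in networks: estimation and targeting. arXiv:1808.04878.

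Belloni, A., D. Chen, V. Chernozhukov and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80.

Belloni, A., V. Chernozhukov, C. Hansen and W. Newey (2017). Simultaneous confidence intervals for high-dimensional linear models with many endogenous variables. arXiv:1712.08102.

Bickel, P., Y. Ritov and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37.

Brundy, J. and D. Jorgenson (1971). Efficient estimation of simultaneous equations by instrumental variables. *Review of Economics and Statistics* 53.

Cai, T. and H. Zhou (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* 40.

Cai, X., J. Bazerque and G. Giannakis (2013). Inference of gene regulatory networks with sparse structural equation models exploiting genetic perturbations. *PLoS Computational Biology* 9.

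Candès, E. and T. Tao (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics* 35.

Chen, C., M. Ren, M. Zhang and D. Zhang (2018). A two-stage penalized least squares method for constructing large systems of structural equations. *Journal of Machine Learning Research* 19.

Chernozhukov, V., C. Huang and W. Wang (2021). Learning network with focally sparse structure. arXiv:2105.07424.

Demko, S., W. Moss and P. Smith (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* 43.

Gautier, E. and C. Rose (2011, with later revisions). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454. Early versions are by E. Gautier and A. Tsybakov.

Gold, D., J. Lederer and J. Tao (2020). Inference for high-dimensional instrumental variables regression. *Journal of Econometrics* 217.

Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. *American Journal of Mathematics* 73.

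Lin, W., R. Feng and H. Li (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *Journal of the American Statistical Association* 110.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

Raskutti, G., M. Wainwright and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* 57.

Sipser, M. and D. Spielman (1996). Expander codes. *IEEE Transactions on Information Theory* 42.

Swamy, P. and J. Holmes (1971). The use of undersized samples in the estimation of simultaneous equation systems. *Econometrica* 39.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wold, H. (1965). A fix-point theorem with econometric background. *Arkiv för Matematik* 6.

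Zhu, Y. (2013). Sparse linear models and two-stage estimation in high-dimensional settings with possibly many endogenous regressors. arXiv:1309.4193.

Zhu, Y. (2018). Sparse linear models and $l_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. *Journal of Econometrics* 202.
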